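# Universality of Randomized Response for Vertical Federated Learning under Multi-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what can be learned when the attributes of each record are divided among $k$ parties, each of which requires differential privacy against all the others. For binary attributes, we prove that every interactive learning protocol on $n$ records can be replaced by one round of randomized response, at the same privacy level, on $O(kn^3)$ records. Previously, such a statement was known only for a single record. The result is sharp: with two bits per party, interaction can save an exponential factor. As consequences, we characterize the agnostic sample complexity of concept classes up to a polynomial, and we show that decision lists need $\exp(\tilde\Theta(k^{1/3}))$ records.

## 1 Introduction

Machine learning increasingly relies on data that no single organization owns. In vertical federated learning, several organizations hold different attributes of the same individuals and want to train one model on the joined table (Heinze-Deml et al., 2017; Wu et al., 2022; Auddy et al., 2026). When they do not trust each other, the natural requirement is multi-party differential privacy: the whole conversation should reveal little about any one entry of any one party (Beimel et al., 2008; McGregor et al., 2010).

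The simplest way to meet this requirement is to mask the inputs. Each party applies randomized response (Warner, 1965) to every entry and publishes the result once. A general protocol can do much more. A party can aggregate its column before adding noise, revisit records, and adapt to what the others have said. When data are divided by individuals, interaction saves exponentially many samples (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020).

Kairouz et al. (2014, 2015) proved that randomized response is optimal when each party holds a single bit, that is, when the table has one row. They left the case of many bits open, and noted that exact optimality is unlikely to survive. Their reduction does fail for a column. A party can privately publish the parity of its $n$ bits with constant bias, while the masked column determines that parity only with bias $e^{-\Omega(n)}$. One can undo the masks statistically, but the cost is exponential in the number of parties. This leaves the following question:

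<p align="center"><i>When there are many parties and many records, can a private protocol learn<br>from far fewer records than input masking needs?</i></p>

**Our Contributions.** We answer this question for every learning problem with a bounded loss.

- *Universality of Input Masking.* For binary attributes the answer is no. A protocol on $n$ records, with any number of rounds, is matched within $\beta$ in expected risk by randomized response on $O(kn^3/\beta^2)$ records at the same $\varepsilon$. For attributes with $A$ values, the same holds at privacy level $\ln(1+(A-1)(e^\varepsilon-1))$.
- *A Sharp Boundary.* With two bits per party and $\varepsilon\le1$, two rounds can beat every non-interactive protocol of the same privacy level by a factor $e^{\Omega(k)}$. At $\varepsilon=1$, removing interaction requires a privacy level within $1$ of $\ln(A-1)$ whenever $A$ is a power of two.
- *Characterization of Agnostic Learning.* One linear program determines the sample complexity up to a square and a factor logarithmic in the class size. Quasi-polynomially many records suffice exactly for classes of decision trees of polylogarithmic depth.
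- *The Exponent for Decision Lists and Trees.* Decision lists and polynomial-size decision trees have sample complexity $\exp(\tilde\Theta(k^{1/3}))$, in both the realizable and the agnostic case.

## 2 Related Work

**Multi-Party Differential Privacy.** McGregor et al. (2010) showed that two parties can lose accuracy relative to a trusted curator. The closest work to ours is Kairouz et al. (2014, 2015), which covers one record with binary attributes. An interactive mechanism on two fixed neighboring inputs also reduces to randomized response (Vadhan and Wang, 2021; Lyu, 2022; Vadhan and Zhang, 2023). Our Lemma 4.1 is a version of these results for larger alphabets and many parties. The passage from one record to many, in Theorem 4.3, is new to our knowledge.

**Private Learning on Partitioned Data.** Work on vertical partitions has mainly treated particular estimation problems (Heinze-Deml et al., 2017; Wu et al., 2022; Amorino and Gloter, 2023) or used secure computation (Xu et al., 2019). For linear regression with two servers, Auddy et al. (2026) show that interaction reduces the leading dependence on dimension from quadratic to linear. In the local model, where each user holds a whole record, several exponential gains from interaction are known (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020; Joseph et al., 2020). Edmonds et al. (2022) characterize non-interactive local learning by an approximate norm. Theorem 5.2 uses the same kind of duality, which goes back to Donoho and Liu (1991), and it applies to interactive protocols.

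**Attribute Noise and Population Recovery.** Learning from randomly flipped attributes is a classical model (Shackelford and Volper, 1988; Goldman and Sloan, 1995). Bshouty et al. (2003) study it under the uniform distribution through a noisy distance between concepts. De et al. (2020) and Polyanskiy et al. (2017) showed that estimating the probability of one string from noisy samples costs $\exp(\Theta(k^{1/3}))$. Our exponent $1/3$, and the method of Appendix C, come from their work.

## 3 Problem Setup

A record is a tuple $z=(x_0,x_1,\dots,x_k)$ in $\mathcal Z=\mathcal X_0\times\dots\times\mathcal X_k$. The dataset consists of $n$ independent records from an unknown distribution $P$, and party $j$ holds column $j$. Party $0$ is a coordinator. Its column, which may be empty or may hold the labels, needs no protection.

**Assumption 3.1.** The set $\mathcal X_0$ is finite, and $|\mathcal X_j|=A\ge2$ for $j=1,\dots,k$.

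A *protocol* is a finite rooted tree of any size. Each internal node is owned by one party, who picks a child at random with a law depending on the node and on its own column. This covers private coins, by conditioning on the messages sent so far. The leaf $\tau$ that is reached is the *transcript*, and it determines the output.

**Definition 3.2.** A protocol is $(\varepsilon,\delta)$-*private* if, for all datasets $Z,Z'$ that differ in one entry of one column $j\ge1$, and all sets $E$ of transcripts,
$$\Pr[\tau\in E\mid Z]\le e^\varepsilon\Pr[\tau\in E\mid Z']+\delta .$$
It is $\varepsilon$-*private* if this holds with $\delta=0$.

Information-theoretic privacy of each party against the coalition of all others implies Definition 3.2, because that coalition sees every message. Only honest executions are constrained. Throughout, we write
$$\Delta=2nk\delta/\varepsilon .$$

A protocol is *non-interactive* if it has three steps. The coordinator sends an opening message. Each other party sends one message, depending only on the opening and its own column. The coordinator then announces the output.

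The *masking channel* $W$ leaves $x_0$ unchanged. Independently for each $j\ge1$, it keeps $x_j$ with probability
$$\rho=\frac{(A-1)(e^\varepsilon-1)}{1+(A-1)e^\varepsilon}\tag{1}$$
and otherwise replaces it by a uniform element of $\mathcal X_j$. Publishing the masked records is a non-interactive $\varepsilon_A$-private protocol, where
$$\varepsilon_A=\ln\big(1+(A-1)(e^\varepsilon-1)\big)\le\min\{(A-1)\varepsilon,\ \varepsilon+\ln(A-1)\}.\tag{2}$$
For $A=2$ we have $\varepsilon_2=\varepsilon$ and $\rho=\tanh(\varepsilon/2)$. In this case $W$ is randomized response: it flips each bit with probability $1/(1+e^\varepsilon)$.

We write $WP$ for the law of a masked record, $\mathrm{TV}$ for total variation distance, and $\langle\mu,g\rangle=\sum_z\mu(z)g(z)$. A *test* is a function $f$ from transcripts to $[0,1]$. We write $\Pi_f(P)$ for the expectation of $f$ when protocol $\Pi$ runs on $n$ records from $P$.

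## 4 Simulation of Private Protocols under Input Masking

In this section, $\Pi$ is an $(\varepsilon,\delta)$-private protocol on $n$ records.

**One Record at a Time.** Once all other records are fixed, the protocol sees the remaining record only through the mask.

**Lemma 4.1.** *For each $i\in[n]$ and each value $Z_{-i}\in\mathcal Z^{n-1}$ of the other records, there is a Markov kernel $K_{i,Z_{-i}}$ from $\mathcal Z$ to transcripts with the following property. For every value $z$ of record $i$, the law of the transcript is within total variation $k\delta/\varepsilon$ of the law obtained by masking $z$ and applying $K_{i,Z_{-i}}$.*

Each test $f$ therefore gives functions of a masked record $\tilde z$:
$$g_{i,Z_{-i},f}(\tilde z)=\sum_\tau K_{i,Z_{-i}}(\tau\mid\tilde z)\,f(\tau)\in[0,1].\tag{3}$$

**Lemma 4.2.** *For all distributions $P,Q$ and every test $f$,*
$$|\Pi_f(P)-\Pi_f(Q)|\le n\max_{i,Z_{-i}}\big|\langle WP-WQ,\ g_{i,Z_{-i},f}\rangle\big|+\Delta\le n\,\mathrm{TV}(WP,WQ)+\Delta .$$

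**All Records at Once.** The kernels cannot be composed into a simulation, since each needs the other $n-1$ records in the clear. Learning $WP$ in total variation would take exponentially many samples. Our main theorem avoids both obstacles.

**Theorem 4.3.** *Let $\mathcal F$ be a finite set of tests, let $\beta>0$, and let*
$$N\ge\frac{2n^2}{\beta^2}\ln\big(2n|\mathcal Z|^{n-1}|\mathcal F|\big).$$
*There is a map from $N$ masked records to a distribution $\hat P$ on $\mathcal Z$ such that, for every $P$,*
$$\mathbb E\Big[\max_{f\in\mathcal F}|\Pi_f(\hat P)-\Pi_f(P)|\Big]\le\beta+\Delta .$$

The full proof is in Appendix A.3.

*Proof sketch.* We treat the unseen clean records as an index. There are exponentially many functions of the form (3), but the logarithm of their number is polynomial. One masked sample therefore estimates all their means together. We choose $\hat P$ so that $W\hat P$ fits these estimates, and apply Lemma 4.2.

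**Corollary 4.4.** *Let $\ell(h,z)\in[0,1]$ be any loss on the outputs $h$ of $\Pi$. There is a non-interactive $\varepsilon_A$-private protocol on*
$$N=\big\lceil4n^3\beta^{-2}\ln|\mathcal Z|\big\rceil$$
*records, in which the parties only publish their masked columns, whose expected risk is within $\beta+\Delta$ of that of $\Pi$ for every $P$.*

**Remark 4.5.** For binary attributes and labels, $N=O(kn^3/\beta^2)$ and the privacy level is unchanged. Conversely, any learner for attribute noise of rate $1/(1+e^\varepsilon)$ is an $\varepsilon$-private protocol. The two models thus have polynomially equivalent sample complexity. Since the guarantee holds for each $P$, this covers realizable, agnostic and distribution-specific learning, proper or improper. Testing problems are covered by Theorem 4.3 with $|\mathcal F|=1$.

**Remark 4.6.** Some overhead is unavoidable. One party can distinguish a Bernoulli mean of $1/4$ from $3/4$ with $O(1/\varepsilon)$ records, while randomized response needs $\Omega(1/\varepsilon^2)$.

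**Necessity of the Privacy Loss.** For $A>2$, Corollary 4.4 increases the privacy parameter. No non-interactive method avoids this in general.

**Theorem 4.7.** *Let $A\ge4$ be a power of two, and let $\varepsilon,\varepsilon'>0$ satisfy*
$$\sinh^2(\varepsilon'/2)<\frac{A-1}{2}\tanh^2(\varepsilon/2).\tag{4}$$
*There is $c_0=c_0(A,\varepsilon,\varepsilon')>0$ such that, for all large $k$, there are distributions $P_0,P_1$ with the following properties.*

1. *A two-round $\varepsilon$-private protocol identifies the distribution from one record, with success probability at least $2/3$ under each.*
2. *Every non-interactive $\varepsilon'$-private protocol with this success probability needs $e^{c_0k}$ records.*

**Remark 4.8.** Condition (4) holds for $A=4$ and $\varepsilon'=\varepsilon\le1$, because $\cosh^2(1/2)<3/2$. At $\varepsilon=1$ it holds whenever $\varepsilon'\le\ln(A-1)-1$, while Corollary 4.4 achieves $\varepsilon_A\le\ln(A-1)+1$.

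The proof is in Appendix A.4.

*Proof sketch.* Each of $m$ parties holds one bit of a codeword, hidden as an unknown parity of its entry. Other parties know which parity it is. Once they announce this, the first group spends its whole budget on the right bits. Without interaction, the budget is spread over $A-1$ parities, and the codeword looks uniform.

## 5 Sample Complexity of Learning with Binary Attributes

We now let party $j$ hold bit $j$ of $x\in\{0,1\}^k$, and let the coordinator hold a label $y\in\{0,1\}$. We take $\varepsilon\le1$, so that $\rho=\tanh(\varepsilon/2)\le1/2$.

Let $\mathcal C$ be a class of functions $\{0,1\}^k\to\{0,1\}$ that contains the zero function, and let $\mathrm{err}(h)=\Pr[h(x)\ne y]$. A protocol *agnostically $\alpha$-learns* $\mathcal C$ if its output satisfies $\mathbb E\,\mathrm{err}(h)\le\min_{c\in\mathcal C}\mathrm{err}(c)+\alpha$ for every $P$. The output may be any Boolean function.

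**Definition 5.1.** Let $Tg(x)=\mathbb E\,g(\tilde x)$, where $\tilde x$ is $x$ after masking. Define
$$\Gamma_\alpha(c)=\min\{\|g\|_\infty:\|Tg-c\|_\infty\le\alpha\},\qquad\Gamma_\alpha(\mathcal C)=\max_{c\in\mathcal C}\Gamma_\alpha(c).$$

The matrix $T$ is symmetric, so $T\mu$ is also the image of a signed measure $\mu$ under masking.

**Theorem 5.2.** *If an $(\varepsilon,\delta)$-private protocol with $\Delta\le\alpha$ agnostically $\alpha$-learns $\mathcal C$, then*
$$n\ge\Gamma_{3\alpha}(\mathcal C).$$
*Conversely, randomized response agnostically $\alpha$-learns $\mathcal C$ from any*
$$N\ge32\,\alpha^{-2}\,\Gamma_{\alpha/4}(\mathcal C)^2\ln(2|\mathcal C|)$$
*records.*

**A Combinatorial Criterion.** The *sensitivity* of $c$ is the maximum, over $x$, of the number of single-bit flips of $x$ that change $c(x)$. Below, $s_0$ is an absolute constant.

**Corollary 5.3.** *Let $\alpha\le1/10$, and let $s$ be the largest sensitivity in $\mathcal C$. For private agnostic $\alpha$-learning with $\Delta\le\alpha$, the following hold.*

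1. *If $s\ge s_0$, then $\exp(s^{1/3}/200)$ records are necessary.*
2. *$\lceil32\alpha^{-2}(2/\rho)^{2s^2}\ln(2|\mathcal C|)\rceil$ records are sufficient.*
3. *For fixed $\alpha$ and $\varepsilon$, a sequence of classes is learnable from $\exp(\mathrm{polylog}\,k)$ records if and only if all its concepts have decision trees of depth $\mathrm{polylog}\,k$.*

**Decision Lists and Decision Trees.** The realizable case can be easier. Conjunctions have sensitivity $k$, yet they are learnable from polynomially many noisy examples (Goldman and Sloan, 1995). This advantage disappears already for decision lists.

**Theorem 5.4.** *Let $\alpha\le1/10$.*

1. *Decision trees with at most $t$ leaves are agnostically $\alpha$-learnable by randomized response from*
$$\mathrm{poly}(t/\alpha,\ \ln(k+2))\cdot\exp\Big(8\big(k\rho^{-2}\ln^2(4t/\alpha)\big)^{1/3}\Big)$$
*records. Decision lists are covered by $t=k+1$.*
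2. *Let $k$ be large. Suppose an $(\varepsilon,\delta)$-private protocol with $\Delta\le\alpha$ has expected error at most $\alpha$ on every distribution labeled by a decision list. Then $n\ge\exp(k^{1/3}/300)$.*

**Remark 5.5.** Decision lists are learnable from polynomially many records in the local model (Kearns, 1998; Kasiviswanathan et al., 2011). Dividing a table by attributes is therefore much more costly for this class than dividing it by individuals.

**Remark 5.6.** The lower bounds remain valid if the labels, or entire records, must also be protected. Masking the labels multiplies the upper bounds by $\rho^{-2}$. Entire records are protected by using $\varepsilon/(k+1)$ per entry, which leaves part 3 of Corollary 5.3 unchanged.

The proofs for this section are in Appendix B.

## 6 Conclusion

When each party holds one binary attribute, private vertical learning is polynomially equivalent to learning under attribute noise. Interaction, aggregation within a column, and a small $\delta$ together save at most a polynomial in the number of records. With two bits per party, the equivalence fails at a fixed privacy level, and it is restored by tripling $\varepsilon$.

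**Limitations and Future Work.** Our results concern finite alphabets and information-theoretic privacy. The simulation solves a linear program of exponential size, so it makes no claim about running time. The optimal overhead lies between quadratic and cubic in $n$. For small $\varepsilon$, the factor by which $\varepsilon$ must grow lies between order $\sqrt A$ and $A-1$, and we do not determine it. Finally, Theorem 4.7 is proved only against non-interactive protocols with $\delta=0$.

## A Proofs in Section 4

We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$.

### A.1 Proof of Lemma 4.1

*Flows.* We use the sequence form of a strategy (von Stengel, 1996), allowing negative values. A real function $b$ on the nodes is a *$j$-flow* if:

- $b(\mathrm{root})=1$;
- at each node owned by $j$, the value of $b$ is the sum of its values at the children;
- at each other internal node, every child has the same value as the node.

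Affine combinations of $j$-flows are $j$-flows. Suppose $b_j$ is a $j$-flow for each $j=0,\dots,k$. Then the value of $\prod_jb_j$ at any internal node is the sum of its values at the children. Hence
$$\sum_\tau\prod_{j=0}^kb_j(\tau)=1.\tag{5}$$

Fix $i$ and $Z_{-i}$. For $a\in\mathcal X_j$, let $b_{j,a}(t)$ be the product of the probabilities of party $j$'s choices on the path to node $t$, when its $i$-th entry is $a$. This is a nonnegative $j$-flow. When record $i$ is $(x_0,\dots,x_k)$, the transcript has law $\prod_jb_{j,x_j}(\tau)$.

*Inverting the mask.* For $j\ge1$, let $\bar b_j=\frac1A\sum_ab_{j,a}$, and define the $j$-flows
$$u_{j,a}=\frac{b_{j,a}-(1-\rho)\bar b_j}{\rho}=\frac{\sum_{a'\ne a}(e^\varepsilon b_{j,a}-b_{j,a'})}{(A-1)(e^\varepsilon-1)}.\tag{6}$$
The second equality follows from (1), which gives $(1-\rho)/A=1/(1+(A-1)e^\varepsilon)$. The average of $u_{j,a}$ over $a$ is $\bar b_j$. So, with $W_j$ the mask on coordinate $j$,
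$$b_{j,a}=\sum_{a'}W_j(a'\mid a)\,u_{j,a'}.\tag{7}$$

*Removing negative values.* For every $j$-flow $u$ there is a $j$-flow $\sigma$ with $0\le\sigma\le u_+$. We build it from the root down, starting with the value $1$. At a node not owned by $j$, or where $\sigma$ is zero, copy the value to the children. At any other node $t$ we have $0<\sigma(t)\le u(t)\le\sum_{t''}u_+(t'')$, where the sum is over the children of $t$. For each child $t'$, set
$$\sigma(t')=\sigma(t)\,\frac{u_+(t')}{\sum_{t''}u_+(t'')}\le u_+(t').$$

Let $\sigma_{j,a}$ be obtained in this way from $u_{j,a}$. Then
$$(\sigma_{j,a}-u_{j,a})_+\le(u_{j,a})_-.\tag{8}$$

*The kernel.* Define
$$K_{i,Z_{-i}}(\tau\mid\tilde z)=b_{0,\tilde x_0}(\tau)\prod_{j\ge1}\sigma_{j,\tilde x_j}(\tau).$$
By (5), this is a Markov kernel. Masking $z=(x_0,\dots,x_k)$ and applying it gives the law $b_{0,x_0}\prod_{j\ge1}\tilde b_j$, where $\tilde b_j=\sum_aW_j(a\mid x_j)\sigma_{j,a}$ is a nonnegative $j$-flow.

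*The error.* Fix $j\ge1$, and let $B_j=\prod_{l\ne j}b_{l,x_l}$, including $l=0$. The laws $B_jb_{j,a}$ and $B_jb_{j,a'}$ arise from datasets that differ in one entry. Privacy therefore gives $\sum_\tau B_j(b_{j,a'}-e^\varepsilon b_{j,a})_+\le\delta$. By (6),
$$\sum_\tau B_j\,(u_{j,a})_-\le\frac{\delta}{e^\varepsilon-1}\le\frac\delta\varepsilon .$$
By (5), both $B_jb_{j,x_j}$ and $B_j\tilde b_j$ sum to one. Together with (7) and (8), this gives
$$\sum_\tau B_j(b_{j,x_j}-\tilde b_j)_+=\sum_\tau B_j(\tilde b_j-b_{j,x_j})_+\le\sum_aW_j(a\mid x_j)\sum_\tau B_j\,(u_{j,a})_-\le\frac\delta\varepsilon .\tag{9}$$

For nonnegative numbers $p_j,q_j$, telescoping gives
$$\Big(\prod_jp_j-\prod_jq_j\Big)_+\le\prod_jp_j-\prod_j\min\{p_j,q_j\}\le\sum_j(p_j-q_j)_+\prod_{l\ne j}p_l .$$
Apply this at each leaf with $p_j=b_{j,x_j}(\tau)$, $q_0=p_0$, and $q_j=\tilde b_j(\tau)$ for $j\ge1$. Summing over leaves and using (9) bounds the total variation distance by $k\delta/\varepsilon$. ∎

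### A.2 Proof of Lemma 4.2

Let $H_i$ be the law of a dataset whose first $i$ records come from $P$ and whose other records come from $Q$. Under $H_i$ and $H_{i-1}$, the records $Z_{-i}$ have the same law and are independent of record $i$.

Condition on $Z_{-i}$, and write $g=g_{i,Z_{-i},f}$. By Lemma 4.1, the conditional expectation of $f$ is within $k\delta/\varepsilon$ of $\langle WP,g\rangle$ under $H_i$, and within $k\delta/\varepsilon$ of $\langle WQ,g\rangle$ under $H_{i-1}$. Summing the $n$ differences proves the first inequality. The second holds because $0\le g\le1$. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

Let $\mathcal G$ be the set of all functions (3) with $i\in[n]$, $Z_{-i}\in\mathcal Z^{n-1}$ and $f\in\mathcal F$. This set does not depend on $P$, and $|\mathcal G|\le n|\mathcal Z|^{n-1}|\mathcal F|$. Write $\|\mu\|_{\mathcal G}=\max_{g\in\mathcal G}|\langle\mu,g\rangle|$.

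Let $\hat\nu$ be the empirical distribution of the $N$ masked records. We use a minimum distance estimate, as in Yatracos (1985):
$$\hat P\in\arg\min_Q\|WQ-\hat\nu\|_{\mathcal G},$$
where $Q$ ranges over all distributions on $\mathcal Z$. Since $P$ is a candidate,
$$\|W\hat P-WP\|_{\mathcal G}\le2\|\hat\nu-WP\|_{\mathcal G}.$$

Each $\langle\hat\nu,g\rangle$ is an average of $N$ independent $[0,1]$-valued variables with mean $\langle WP,g\rangle$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\|\hat\nu-WP\|_{\mathcal G}\le\sqrt{\frac{\ln(2|\mathcal G|)}{2N}}.$$
Lemma 4.2 holds for every $Q$, so it applies to each realization of $\hat P$. Therefore
$$\mathbb E\max_{f\in\mathcal F}|\Pi_f(\hat P)-\Pi_f(P)|\le n\sqrt{\frac{2\ln(2|\mathcal G|)}N}+\Delta\le\beta+\Delta .$$
This proves Theorem 4.3.

For the corollary, let $h_\tau$ be the output at leaf $\tau$, and take the tests $f_z(\tau)=\ell(h_\tau,z)$ for $z\in\mathcal Z$. Since $2n\le|\mathcal Z|^n$, we have $\ln(2n|\mathcal Z|^n)\le2n\ln|\mathcal Z|$, so the stated $N$ suffices.

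The coordinator computes $\hat P$, draws $n$ records from it, and runs $\Pi$ on them by itself. This is post-processing of the masked records, so the protocol is $\varepsilon_A$-private. Its expected risk is $\mathbb E\sum_zP(z)\Pi_{f_z}(\hat P)$, while that of $\Pi$ is $\sum_zP(z)\Pi_{f_z}(P)$. These differ by at most $\beta+\Delta$. ∎

### A.4 Proof of Theorem 4.7

Write $A=2^a$, identify each alphabet with $\mathbb F_2^a$, and give the coordinator no data. Let
$$\theta=\tanh(\varepsilon/2),\qquad\kappa=\frac{\sinh^2(\varepsilon'/2)}{A-1}.$$
By (4), we can choose $\zeta\in(0,1/2)$ and $R$ with
$$\kappa<R<\theta^2(1-2\zeta)^2/2 .$$
Choose an odd $L$ with $ae^{-L\theta^2/2}\le\zeta$. Set $m=\lfloor k/(1+aL)\rfloor$ and $r=\lceil Rm/\ln2\rceil$.

*The code.* Let $C\subseteq\mathbb F_2^m$ be spanned by $r$ independent uniform vectors. We identify vectors with subsets of $[m]$. Each nonempty $S$ lies in $C^\perp$ with probability $2^{-r}$. So we can fix $C$ with $|C|\le2^r\le2e^{Rm}$ and
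$$\sum_{S\in C^\perp,\ S\ne\emptyset}\kappa^{|S|}\le2^{-r}(1+\kappa)^m\le e^{-(R-\kappa)m}.\tag{10}$$

*The distributions.* Draw $w$ uniformly from $\mathbb F_2^m$ under $P_0$, and uniformly from $C$ under $P_1$. Independently for each $j\in[m]$, draw a uniform nonzero $v_j\in\mathbb F_2^a$, and then a uniform $x_j$ subject to $v_j\cdot x_j=w_j$. Party $j$ holds $x_j$. A separate group of $aL$ parties holds copies of $v_j$. Any remaining parties hold $0$.

Under $P_0$, all $v_j$ and $x_j$ are independent, and each $x_j$ is uniform. The density of $P_1$ with respect to $P_0$ is
$$\frac{2^m}{|C|}\,\mathbb I\{w\in C\}=\sum_{S\in C^\perp}\prod_{j\in S}(-1)^{v_j\cdot x_j}.\tag{11}$$

*The two-round protocol.* In round one, each bit of $v_j$ is published by $L$ of its holders through binary randomized response, one bit per holder. Let $\hat v_j$ be the bitwise majority, replaced by a fixed nonzero vector if it is zero. Hoeffding's inequality gives $\Pr[\hat v_j\ne v_j]\le\zeta$.

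In round two, party $j$ publishes $o_j$, the randomized response to $\hat v_j\cdot x_j$. Each party sends at most one randomized bit, so the protocol is $\varepsilon$-private. It outputs $1$ if some $w'\in C$ satisfies
$$\sum_j(-1)^{o_j+w'_j}\ge\theta(1-2\zeta)m .$$

Under $P_0$, the vector $o$ is uniform. The output is then $1$ with probability at most $2e^{Rm}e^{-\theta^2(1-2\zeta)^2m/2}$.

Under $P_1$, condition on $w$. The signs $(-1)^{o_j+w_j}$ are independent. If $\hat v_j\ne v_j$, then $\hat v_j\cdot x_j$ is uniform, so each sign has mean $\theta\Pr[\hat v_j=v_j]\ge\theta(1-\zeta)$. The output is then $0$ with probability at most $e^{-\theta^2\zeta^2m/2}$. Both error probabilities tend to zero as $k$ grows.

*The lower bound.* Consider a non-interactive $\varepsilon'$-private protocol. Fix the opening message and all records but one. Party $j\in[m]$ then sends a message $M_j$ through a fixed $\varepsilon'$-private channel applied to $x_j$. The transcript is a randomized function of $(v_j,M_j)_{j\in[m]}$, and this function is the same under both distributions.

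By (11) and independence under $P_0$, the likelihood ratio of $(v_j,M_j)_{j\in[m]}$ is
$$\sum_{S\in C^\perp}\prod_{j\in S}\xi_j,\qquad\text{where }\ \xi_j=\mathbb E_0\big[(-1)^{v_j\cdot x_j}\mid v_j,M_j\big].$$
Under $P_0$, the $\xi_j$ are independent with mean zero.

Given $M_j$, let $V(x)=A\Pr_0[x_j=x\mid M_j]$. For uniform $x$, this function has mean one. By privacy, its values lie in an interval $[p,q]$ with $q/p=e^{\varepsilon'}$. Averaging the inequality $(V-p)(q-V)\ge0$, and then using the inequality of arithmetic and geometric means, gives
$$\mathbb E_xV^2\le p+q-pq\le\frac{(p+q)^2}{4pq}=\cosh^2(\varepsilon'/2).$$
The Fourier coefficient of $V$ at $v_j$ is $\xi_j$. By Parseval's identity, the squares of the $A-1$ nonconstant coefficients sum to at most $\sinh^2(\varepsilon'/2)$. Since $v_j$ is uniform and independent of $M_j$, we get $\mathbb E_0\xi_j^2\le\kappa$.

The products $\prod_{j\in S}\xi_j$ are orthogonal under $P_0$. By (10), the $\chi^2$-divergence is therefore at most $e^{-(R-\kappa)m}$. So changing the law of one record moves the transcript by at most $\frac12e^{-(R-\kappa)m/2}$ in total variation.

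Success probability $2/3$ requires a total distance of at least $1/3$. Replacing the records one at a time gives $n\ge\frac23e^{(R-\kappa)m/2}$. Since $m=\Omega(k)$, the theorem follows. ∎

## B Proofs in Section 5

We have $\Gamma_\alpha(c)\le G$ exactly when $c$ lies in the compact convex set $\{Tg+e:\|g\|_\infty\le G,\ \|e\|_\infty\le\alpha\}$. By the separating hyperplane theorem and the symmetry of $T$,
$$\Gamma_\alpha(c)>G\iff\text{some }\mu\text{ with }\|\mu\|_1=1\text{ has }\ \langle\mu,c\rangle>\alpha+G\|T\mu\|_1.\tag{12}$$

### B.1 Proof of Theorem 5.2

Let $S(h)=\mathbb E[(2y-1)h(x)]$, so that $\mathrm{err}(h)=\mathbb E[y]-S(h)$.

*Upper bound.* For each $c\in\mathcal C$, choose $g_c$ with $\|Tg_c-c\|_\infty\le\alpha/4$ and $\|g_c\|_\infty\le\Gamma_{\alpha/4}(\mathcal C)$. Output a maximizer of
$$\hat S(c)=\frac1N\sum_{i=1}^N(2y_i-1)g_c(\tilde x_i).$$
Each $\hat S(c)$ has bias at most $\alpha/4$. The maximal inequality gives
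$$\mathbb E\max_c|\hat S(c)-\mathbb E\hat S(c)|\le\Gamma_{\alpha/4}(\mathcal C)\sqrt{2\ln(2|\mathcal C|)/N}\le\alpha/4 .$$
The expected excess error is thus at most $2(\alpha/4+\alpha/4)=\alpha$. If the labels are masked too, replace $2y_i-1$ by its unbiased estimate $(2\tilde y_i-1)/\rho$.

*Lower bound.* Suppose $\Gamma_{3\alpha}(c)>n$ for some $c\in\mathcal C$. By (12), there is $\mu$ with $\|\mu\|_1=1$ and
$$\langle\mu,c\rangle>3\alpha+n\|T\mu\|_1 .$$
Define $P_\pm$ by drawing $x$ from $|\mu|$ and setting $2y-1=\pm\,\mathrm{sign}\,\mu(x)$. Under $P_\pm$ we have $S(h)=\pm\langle\mu,h\rangle$. The difference $P_+-P_-$ equals $\mu$ on label $1$ and $-\mu$ on label $0$. Hence $\mathrm{TV}(WP_+,WP_-)=\|T\mu\|_1$.

Compare the learner with $c$ under $P_+$, and with the zero function under $P_-$. This gives
$$\mathbb E_+\langle\mu,h\rangle\ge\langle\mu,c\rangle-\alpha,\qquad\mathbb E_-\langle\mu,h\rangle\le\alpha .$$
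The quantity $\langle\mu,h\rangle+\|\mu_-\|_1$ lies in $[0,1]$, so it is a test. By Lemma 4.2,
$$\langle\mu,c\rangle-2\alpha\le n\|T\mu\|_1+\Delta .$$
Since $\Delta\le\alpha$, this contradicts the choice of $\mu$. ∎

### B.2 Proof of Corollary 5.3

*Part 1.* Let $c\in\mathcal C$ have $s$ sensitive coordinates at $x^*$. Place the measure $\mu$ of Lemma C.2 on the subcube through $x^*$ spanned by these coordinates, with $x^*$ as its origin. This does not change $\|T\mu\|_1$, since masking commutes with bit flips and acts independently on the fixed coordinates.

We have $|\langle\mu,c\rangle|\ge11/12$ and $\|\mu\|_1\le25/12$. If $\|Tg-c\|_\infty\le1/3$, then
$$\|g\|_\infty\|T\mu\|_1\ge|\langle\mu,Tg\rangle|\ge\frac{11}{12}-\frac{25}{36}=\frac29 .$$
Thus $\Gamma_{3\alpha}(c)\ge\Gamma_{1/3}(c)\ge\exp(s^{1/3}/200)$, and Theorem 5.2 applies.

*Part 2.* Let $c=\sum_S\hat c(S)\chi_S$ be the Fourier expansion of $c$, and let $d$ be its degree. For fixed $x$, consider the polynomial $p_x(t)=\sum_St^{|S|}\hat c(S)\chi_S(x)$. For $t\in[-1,1]$ it is an average of values of $c$, so it is bounded by one.

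By the extremal property of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $(2t)^d$ at $t\ge1$. The function $g(x)=p_x(1/\rho)$ satisfies $Tg=c$. Hence
$$\Gamma_0(c)\le(2/\rho)^{\deg c}.\tag{13}$$
Huang (2019) proved that the degree of a Boolean function is at most the square of its sensitivity. Theorem 5.2 now gives the claim.

*Part 3.* Every Boolean function $c$ has a decision tree of depth at most $2(\deg c)^4$ (Nisan and Smolensky; see Buhrman and de Wolf, 2002). If $\exp(\mathrm{polylog}\,k)$ records suffice, part 1 gives $s\le\mathrm{polylog}\,k$. Every concept then has depth at most $2s^8\le\mathrm{polylog}\,k$.

For the converse, a tree with at most $t$ leaves is determined by its preorder listing, which has fewer than $2t$ symbols from an alphabet of size $k+2$. So
$$\#\{\text{trees with at most }t\text{ leaves}\}\le(k+2)^{2t}.\tag{14}$$
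A tree of depth $d$ has degree at most $d$ and at most $2^d$ leaves. For $d\le\mathrm{polylog}\,k$, the claim follows from (13), (14) and Theorem 5.2. ∎

### B.3 Proof of Theorem 5.4

*Part 1.* A tree with at most $t$ leaves is a sum of at most $t$ subcube indicators. Apply Lemma C.1 to each with $\eta=\alpha/(4t)$, and add the resulting functions. With $\Lambda=\ln(4t/\alpha)$, this gives
$$\Gamma_{\alpha/4}(\mathcal C)\le t\exp\big(\Lambda+4(k\Lambda^2/\rho^2)^{1/3}\big).$$
The bound follows from Theorem 5.2 and (14).

*Part 2.* Let $s=\lfloor(k-1)/2\rfloor$, and take $\mu$ from Lemma C.2. Since $\mu$ has total mass zero, both $\mu_0=2\mu_+/\|\mu\|_1$ and $\mu_1=2\mu_-/\|\mu\|_1$ are probability distributions. We have $\mu(0)\ge11/12$ and $1\le\|\mu\|_1\le25/12$. Therefore
$$\mu_0(0)\ge\frac{22}{25},\qquad\mu_1(0)=0,\qquad\mathrm{TV}(T\mu_0,T\mu_1)\le\|T\mu\|_1 .$$

Use attributes $(x,x',v)\in\{0,1\}^s\times\{0,1\}^s\times\{0,1\}$, and set any remaining attribute to $0$. For $b\in\{0,1\}$, let $c_b$ be the following decision list: output $1$ if some bit of $x$ is set; otherwise output $0$ if some bit of $x'$ is set; otherwise output $v\oplus b$.

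Define $P_b$ in three steps.

1. Draw independent uniform bits $v$ and $y$.
2. Draw $w\sim\mu_0$ if $y=v\oplus b$, and $w\sim\mu_1$ otherwise.
3. Set $(x,x')=(w,0)$ if $y=1$, and $(x,x')=(0,w)$ if $y=0$.

If $w\ne0$, the first two rules of $c_b$ give the label $y$. If $w=0$, then $w$ was drawn from $\mu_0$, so $y=v\oplus b$. Thus $P_b$ is labeled by $c_b$.

Given $(v,y)$, the two distributions differ only by exchanging $\mu_0$ and $\mu_1$. Hence $\mathrm{TV}(WP_0,WP_1)\le\|T\mu\|_1$.

Each of the two points $(0,0,v)$ has mass $\mu_0(0)/4$ under both distributions, with opposite labels. Writing $\mathrm{err}_b$ for the error under $P_b$, every $h$ therefore satisfies $\mathrm{err}_0(h)+\mathrm{err}_1(h)\ge11/25$. Lemma 4.2, applied to the test $\mathrm{err}_0(h)$, gives
$$2\alpha\ge\mathbb E_0\,\mathrm{err}_0(h)+\mathbb E_1\,\mathrm{err}_1(h)\ge\frac{11}{25}-n\|T\mu\|_1-\Delta .$$
Since $\Delta\le\alpha\le1/10$, we get $n\|T\mu\|_1\ge0.14$. By Lemma C.2, $n\ge\exp(s^{1/3}/200)\ge\exp(k^{1/3}/300)$ for large $k$. ∎

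## C Auxiliary Results

The two lemmas below are versions of the population recovery bounds of De et al. (2020) and Polyanskiy et al. (2017). We prove them in the form that we need, following their generating function method.

**Lemma C.1.** *Let $c$ be the indicator of a subcube of $\{0,1\}^k$, let $\eta\in(0,1)$, and let $\Lambda=\ln(1/\eta)$. Then*
$$\Gamma_\eta(c)\le\exp\big(\Lambda+4(k\Lambda^2/\rho^2)^{1/3}\big).$$

*Proof.* After flipping coordinates, the subcube is $\{x:x_j=0\text{ for all }j\in J\}$. Suppose $\|\mu\|_1=1$ and $\langle\mu,c\rangle>\eta$. The polynomial
$$\Phi(u)=\sum_x\mu(x)\,u^{\sum_{j\in J}x_j}$$
is bounded by one on the unit circle, and $\Phi(0)>\eta$.

Fix $\omega_0\in(0,\pi]$. Since $\ln|\Phi|$ is subharmonic,
$$-\Lambda<\frac1{2\pi}\int_{-\pi}^{\pi}\ln|\Phi(e^{i\omega})|\,d\omega\le\frac{\omega_0}\pi\ln\max_{|\omega|\le\omega_0}|\Phi(e^{i\omega})| .$$
So some $|\omega|\le\omega_0$ has $|\Phi(e^{i\omega})|\ge e^{-\pi\Lambda/\omega_0}$. For this $\omega$, let
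$$g(x)=\prod_{j\in J}e^{i\omega/2}\Big(\cos\frac\omega2-\frac i\rho(-1)^{x_j}\sin\frac\omega2\Big).$$
Then $Tg(x)=\exp(i\omega\sum_{j\in J}x_j)$, and
$$\|g\|_\infty\le\big(1+\omega^2/(4\rho^2)\big)^{k/2}\le e^{k\omega_0^2/(8\rho^2)}.$$
Since $\Phi(e^{i\omega})=\langle T\mu,g\rangle$, we obtain $G\|T\mu\|_1\ge1\ge\langle\mu,c\rangle$, where
$$G=\exp\Big(\frac{\pi\Lambda}{\omega_0}+\frac{k\omega_0^2}{8\rho^2}\Big).$$
By (12), $\Gamma_\eta(c)\le G$. Choosing $\omega_0=\min\{\pi,(\Lambda\rho^2/k)^{1/3}\}$ gives the claim. ∎

Let $U_l$ be the uniform distribution on the strings of Hamming weight $l$ in $\{0,1\}^s$.

**Lemma C.2.** *There is an absolute constant $s_0$ such that the following holds for $s\ge s_0$ and $\rho\le1/2$. There is a signed measure $\mu=U_0-U_1-\nu$ on $\{0,1\}^s$, of total mass zero, with*
$$\|\nu\|_1\le\frac1{12},\qquad\|T\mu\|_1\le\frac1{10}\exp(-s^{1/3}/200).$$

*Proof.* Let $D=\lfloor s^{1/3}/110\rfloor$ and $M=25D^2$. For large $s$, we have $D\ge1$ and $M\le s$.

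*Vanishing moments.* This step is the argument of Nisan and Szegedy (1994) in dual form. Let $p$ have degree at most $D$ and satisfy $|p|\le1$ on $\{0,\dots,M\}$. Let $H=\max_{[0,M]}|p'|$, so that $|p|\le1+H/2$ on $[0,M]$. Markov's polynomial inequality gives
$$H\le\frac{2D^2}{M}\Big(1+\frac H2\Big),$$
and hence $H\le1/12$. In particular, $|p(0)-p(1)|\le1/12$.

By the Hahn–Banach theorem, there are numbers $\nu_0,\dots,\nu_M$ with $\sum_l|\nu_l|\le1/12$ such that $p(0)-p(1)=\sum_l\nu_lp(l)$ for every $p$ of degree at most $D$. Set $\nu=\sum_l\nu_lU_l$, and write $\mu=U_0-U_1-\nu=\sum_{l\le M}a_lU_l$. Then $\sum_l|a_l|\le3$, and $\sum_la_lp(l)=0$ for every such $p$. Taking $p=1$ shows that $\mu$ has total mass zero.

*The effect of masking.* The measure $T\mu$ is invariant under permutations of coordinates. Let $w_t$ be its mass on weight $t$, and let $F(\omega)=\sum_tw_te^{it\omega}$. Then
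$$\|T\mu\|_1=\sum_t|w_t|\le(s+1)\max_{|\omega|\le\pi}|F(\omega)| .$$
After masking, the bits $1$ and $0$ have characteristic functions $e^{i\omega/2}(\cos\frac\omega2\pm i\rho\sin\frac\omega2)$, respectively. Write $\cos\frac\omega2+i\rho\sin\frac\omega2=re^{i\psi/2}$. For $|\omega|\le\pi$, we have $|\psi|\le|\omega|$ and
$$r^2=1-(1-\rho^2)\sin^2\frac\omega2\le\exp\Big(-\frac{3\omega^2}{4\pi^2}\Big).$$
Therefore
$$|F(\omega)|=r^s\Big|\sum_la_le^{il\psi}\Big|\le e^{-s\omega^2/27}\Big|\sum_la_le^{il\psi}\Big| .$$

If $|\omega|\le1/(200D)$, Taylor's theorem and the vanishing moments give
$$|F(\omega)|\le\frac{3(M|\omega|)^D}{D!}\le3(25eD|\omega|)^D\le3e^{-D}.$$
If $|\omega|>1/(200D)$, then $s\ge110^3D^3$ gives
$$|F(\omega)|\le3\exp\Big(-\frac{s}{27\cdot200^2D^2}\Big)\le3e^{-D}.$$
Hence $\|T\mu\|_1\le3(s+1)e^{-D}$, which is at most $\frac1{10}\exp(-s^{1/3}/200)$ for all large $s$. ∎
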